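# A lower bound for three-step iterations of total asymptotically nonexpansive mappings with log-summable errors in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $T$ be a uniformly Lipschitzian $(\{\mu_n\},\{\nu_n\},\zeta)$-total asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space. Suppose that $T$ has a fixed point, $\zeta(r)\leqslant M^*r$, and $\sum(\mu_n+\nu_n)\log(n+1)<\infty$. Under the usual control conditions, the three-step mean value scheme converges weakly. We prove that the supremum, over all starting points and starting indices, of the limiting distance from an orbit to its weak limit does not depend on the parameters. Thus, for each such $T$, three steps give norm convergence of all orbits only if one step already does. We also compute this supremum for a family $T_q$, $1/2<q\leqslant1$, of firmly nonexpansive mappings. It vanishes exactly when $q\leqslant3/4$.

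**KEYWORDS:** three-step mean value iterative scheme, modified Mann iteration, equivalence of iterations, norm convergence, Poisson process

## INTRODUCTION

Schu approximated fixed points of asymptotically nonexpansive mappings by the modified Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ [1]. Three-step versions of increasing generality were given by Xu and Noor [2], Suantai [3], and Nilsrakoo and Saejung [4]. Zuo [5] carried the last of these over to the total asymptotically nonexpansive mappings of Alber et al [6]. He obtained weak convergence under Opial's condition and, by an argument using complete continuity, norm convergence. We allow the scheme to start at any index.

**Algorithm 1** Let $C$ be convex and $T:C\to C$. Given $N\geqslant1$ and $x_N\in C$, put, for $n\geqslant N$,

$$\begin{aligned} z_n&=(1-a_n)x_n+a_nT^nx_n,\\ y_n&=(1-b_n-c_n)x_n+b_nT^nz_n+c_nT^nx_n,\\ x_{n+1}&=\delta_nx_n+\alpha_nT^ny_n+\beta_nT^nz_n+\gamma_nT^nx_n,\end{aligned}\tag{1}$$

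where $\delta_n=1-\alpha_n-\beta_n-\gamma_n$ and all coefficients are nonnegative. We call a choice $P$ of parameters a *scheme*, and $\{x_n\}_{n\geqslant N}$ an *orbit* of $P$.

The extra steps are motivated in [5] by their numerical advantage over one and two steps. It is natural to ask whether they can also turn weak convergence into norm convergence for some $T$. For Lipschitz pseudocontractions a second step does matter, by results of Ishikawa [7] and of Chidume and Mutangadura [8]. Rhoades and Şoltuz proved that iterations with different numbers of steps are equivalent under assumptions such as strong pseudocontractivity [9, 10]; see also Sun and Xue [11]. Equivalence without such assumptions is known for discretizations of a fixed monotone operator, as surveyed by Peypouquet and Sorin [12]. We know of no such result for (1), where the step sizes do not vanish and the operator $T^n$ changes with $n$.

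Theorem 1 gives a negative answer, for each mapping satisfying the assumptions in the abstract and for all the control conditions of [5]. Any limiting error of the one-step iteration is reproduced, with arbitrary accuracy, by an orbit of every such three-step scheme, and conversely. The difficulty is that two schemes apply $T$ at different average rates, so $T^n$ has to be compared with $T^m$ when $m/n$ is not close to 1.

Norm convergence of averaged iterations can fail, as Genel and Lindenstrauss showed [13]. In Theorem 2 we find the exact threshold for this failure in (1), within a family of mappings constructed by Bauschke and Tung [14]. It shows that the powers $T^n$, unlike the extra steps, can restore norm convergence.

The idea of reading the coefficients of an iteration as probabilities appears in Cominetti et al [15]. Transferring convergence between processes by restarting late is the principle behind almost-orbits [12].

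## PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space.

**Definition 1** A mapping $T:C\to C$ satisfies *condition* (A) if it has a fixed point and, for all $x,y\in C$ and $n\geqslant1$,

$$\|T^nx-T^ny\|\leqslant L\|x-y\|,\qquad \|T^nx-T^ny\|\leqslant\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n.$$

Here $L\geqslant1$, $0\leqslant\zeta(r)\leqslant M^*r$, $\mu_n,\nu_n\geqslant0$, and $\sum(\mu_n+\nu_n)\log(n+1)<\infty$.

**Definition 2** A scheme is *admissible* if one of the following holds:

- (a) $\liminf\alpha_n\beta_n\delta_n>0$ and $\limsup c_n<1$;
- (b) $\liminf\alpha_nb_n(1-b_n-c_n)>0$ and $\limsup a_n<1$;
- (c) $\liminf\alpha_nc_n(1-b_n-c_n)>0$;
- (d) $\liminf\beta_na_n(1-a_n)>0$;
- (e) $\liminf\alpha_n\delta_n>0$ and $\limsup\,(b_n(1+a_n)+c_n)<1$.

**Remark 1** Conditions (a)–(d) are those of [5, Lemma 6]. Condition (e) covers the usual modified Mann and Ishikawa iterations, including

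$$x_{n+1}=\tfrac12(x_n+T^nx_n).\tag{2}$$

**Definition 3** The *defect* of an orbit with weak limit $p$ is $\lim_n\|x_n-p\|$. We write $\operatorname{def}(T,P)$ for the supremum of the defects of all orbits of $P$.

By Lemma 1 below, these limits exist under (A) for admissible $P$. Thus $\operatorname{def}(T,P)=0$ means that every orbit converges in norm.

## MAIN RESULTS

In Lemmas 1–5 we fix $T$ satisfying (A), admissible schemes $P$ and $\tilde P$, and an orbit $\{x_n\}$ of $P$. We translate so that $T0=0$. Choose $n_0$, beyond the starting index, after which the control conditions of both schemes hold with a fixed margin. In particular, both have $\alpha_n+\beta_n+\gamma_n\geqslant\kappa>0$ for $n\geqslant n_0$. Indices of orbits are henceforth at least $n_0$.

For $N\geqslant n_0$, let $\{\tilde x_n\}$ start from $x_{n_0}$ and use $P$ for $n<N$ and $\tilde P$ for $n\geqslant N$. A tilde marks the objects attached to this sequence. The notation $\lesssim$ hides a constant independent of $N$ and of all running indices. Lemmas 1–4 and their proofs apply equally to $\{\tilde x_n\}$.

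For any fixed point $p$ and any parameters,

$$\|x_{n+1}-p\|\leqslant(1+M^*\nu_n)^3(\|x_n-p\|+3\mu_n).$$

Hence $\lim\|x_n-p\|$ exists. Moreover, one bounded closed convex set $B\subset C$ contains $0$, all points produced from $x_{n_0}$ by (1) with any parameters, and their images under all powers of $T$. For $x,y\in B$,

$$\|T^jx-T^jy\|\leqslant\|x-y\|+\eta_j,\qquad\|T^jx-T^jy\|^2\leqslant\|x-y\|^2+\eta_j,\tag{3}$$

where $\eta_j\geqslant0$ and $\sum\eta_j\log(j+1)<\infty$. Put $\Lambda(J)=\sum_{j\geqslant J}\eta_j$. Changing the order of summation gives

$$\sum_{n}\Lambda(n^c)/n<\infty\quad\text{for every }c>0.\tag{4}$$

The *stages* of *level* $n$ are $w_{n,1}=x_n$, $w_{n,2}=z_n$ and $w_{n,3}=y_n$. Give them the weights

$$\theta_{n,3}=\alpha_n,\qquad\theta_{n,2}=\beta_n+\alpha_nb_n,\qquad\theta_{n,1}=\gamma_n+\alpha_nc_n+a_n\theta_{n,2},$$

so that $m_n=\sum_i\theta_{n,i}\in[\kappa,3]$. Let $r_n$ be the largest of the numbers $\|w_{n,i}-x_n\|$ and $\|T^nw_{n,i}-x_n\|$. Then $\|x_{n+1}-x_n\|\leqslant r_n\lesssim\|T^nx_n-x_n\|$.

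**Lemma 1** *There are $V_n\geqslant0$ such that*

$$\begin{aligned}x_{n+1}-x_n&=\sum_i\theta_{n,i}(T^nw_{n,i}-w_{n,i}),\\ \|x_{n+1}\|^2-\|x_n\|^2&=\sum_i\theta_{n,i}(\|T^nw_{n,i}\|^2-\|w_{n,i}\|^2)-V_n.\end{aligned}\tag{5}$$

*Furthermore, $\sum r_n^2\lesssim1$,*

$$\|T^jx_n-x_n\|\lesssim r_n+\dots+r_{n+j},\tag{6}$$

*and $\{x_n\}$ converges weakly to a fixed point.*

*Proof:* Drop the index $n$ and put $S=T^n$. The first identity follows by substitution. For the second, apply

$$\Big\|\sum t_iv_i\Big\|^2=\sum t_i\|v_i\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2$$

to the three convex combinations in (1). With $R=\|Sx-x\|$, this gives (5) and

$$\begin{aligned}V\geqslant{}&\delta\alpha\|Sy-x\|^2+\delta\beta\|Sz-x\|^2\\&+\alpha(1-b-c)(b\|Sz-x\|^2+cR^2)+\beta a(1-a)R^2.\end{aligned}$$

By (3),

$$\begin{aligned}(1-c)R&\leqslant\|Sy-x\|+\|Sz-x\|+\eta,\\(1-a)R&\leqslant\|Sz-x\|+\eta,\\(1-b(1+a)-c)R&\leqslant\|Sy-x\|+2\eta.\end{aligned}$$

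So each of (a)–(e) implies $r_n^2\lesssim V_n+\eta_n^2$. By (3) and (5), $\sum V_n\leqslant\|x_{n_0}\|^2+3\sum\eta_n$. Hence $\sum r_n^2\lesssim1$.

Inequality (6) follows from

$$\|T^jx_n-T^{n+j}x_n\|\leqslant Lr_n,\qquad\|T^{n+j}x_n-x_n\|\leqslant(L+1)\|x_{n+j}-x_n\|+r_{n+j}.$$

If a subsequence converges weakly to $p$, then along it (3) and (6) give

$$\limsup\|x_n-p\|^2+\|p-T^jp\|^2=\limsup\|x_n-T^jp\|^2\leqslant\limsup\|x_n-p\|^2+\eta_j.$$

Thus $T^jp\to p$, and $Tp=p$ by continuity. The distance from $x_n$ to each fixed point converges, so Opial's standard argument shows that there is only one weak cluster point. □

The next lemma controls all the intermediate powers of $T$.

**Lemma 2** *Let $\rho_n=\max\{\|T^jw_{n,i}-x_n\|:0\leqslant j\leqslant n,\ 1\leqslant i\leqslant3\}$. Then $\sum\rho_n^2/n\lesssim1$.*

*Proof:* Given a stage $U$, draw a term of its defining formula in (1) at random, using the coefficients as probabilities. If the term is an iterate $x_k$ with no power of $T$ applied, repeat with the formula for $x_k$. This ends with a term $T^kU'$, where $U'$ is a stage of level $k$. Each draw preserves the mean. Conditionally on the past, the drop in level from $U$ to $U'$ is stochastically dominated by a geometric variable with mean $1/\kappa$ and variance at most $1/\kappa^2$.

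Let $n$ be large, and put

$$I=\lceil\sqrt n\rceil,\qquad W=\lceil2I/\kappa\rceil,\qquad R_n=\sum_{|k-n|\leqslant3W}r_k.$$

Run two independent chains of such descents, starting from $U=x_{n+2W}$ and $Y=x_n$. Abort just before either chain would lose more than $W$ levels in total. By Chebyshev's inequality, the probability of aborting within $I$ descents is at most $2/I$.

Start with $j\leqslant n$. While $j>3W$, descend from $U$ to $T^kU'$ and then from $Y$ to $T^{k'}Y'$. By convexity, neither replacement decreases the expected distance to a point already chosen. Unless we abort, we have $n+W\leqslant k\leqslant n+2W$ and $n-W\leqslant k'\leqslant n$. After the first and second replacements, respectively, use

$$\begin{aligned}\|T^jY-T^kU'\|&\leqslant\|Y-T^{k-j}U'\|+\eta_j,\\ \|T^{k'}Y'-T^{k-j}U'\|&\leqslant\|T^{j'}Y'-U'\|+\eta_{k-j},\end{aligned}$$

where $j'=j-(k-k')\in[j-3W,j-W]$. Continue with $(j',Y',U')$.

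There are at most $I$ rounds. The indices $j$ decrease strictly, and the indices $k-j$ increase by at least $W$ per round. All of them are at least $W$, so the errors total at most $2\Lambda(W)$. If we abort, the current distance is at most $\operatorname{diam}B$. Otherwise we finish with $j\leqslant3W$, and then $\|T^jY-U\|\lesssim R_n$ by (6). This bounds the initial distance $\|T^jx_n-x_{n+2W}\|$, and the Lipschitz condition yields

$$\rho_n\lesssim R_n+\Lambda(\sqrt n)+n^{-1/2}.$$

By the Cauchy–Schwarz inequality, $\sum R_n^2/n\lesssim\sum r_k^2$. Now use (4). □

We next replace the orbit by a random path that applies $T$ once per unit of time. Divide $[0,\infty)$ into consecutive intervals of lengths $\theta_{n,i}$, in lexicographic order. On the interval belonging to $(n,i)$, put

$$n(s)=n,\qquad w(s)=w_{n,i},\qquad w^+(s)=T^nw_{n,i}.$$

Let $\Pi$ be a Poisson process of unit intensity on $[0,\infty)$, and define

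$$\sigma(s)=\sum_{s'\in\Pi,\ s'<s}n(s'),\qquad\pi_s(t)=\mathbb P(\sigma(s)=t)\quad(t\in\mathbb Z).$$

The *arcs* $[\sigma(s),\sigma(s)+n(s))$, $s\in\Pi$, partition $[0,\infty)$. We call their endpoints *joints*. For an integer $t\geqslant0$, let $S_t\in\Pi$ label the arc containing $t$, and set

$$X_t=T^{t-\sigma(S_t)}w(S_t),\qquad u_t=\mathbb EX_t.$$

Thus $X_t=TX_{t-1}$ unless $t$ is a joint. The Mecke formula [16, Theorem 4.1] gives

$$\mathbb E\sum_{s\in\Pi}f(s,\sigma(s))=\int_0^\infty\mathbb Ef(s,\sigma(s))\,ds$$

for nonnegative measurable $f$. In particular,

$$\mathbb P(S_t\in ds,\ t-\sigma(S_t)=j)=\pi_s(t-j)\,ds\qquad(0\leqslant j<n(s)).\tag{7}$$

Put $\tau_n=\sum_{n_0\leqslant k<n}km_k$. For $t\geqslant1$, define $l=l(t)$ by $\tau_l\leqslant t<\tau_{l+1}$. Then $l(t)$ is comparable to $\sqrt t$. Write

$$\Delta f(t)=f(t)-f(t-1),\qquad D(l,n)=1+|n-l|/\sqrt l.$$

Note that $n/l\leqslant D(l,n)$ and $l/n\lesssim D(l,n)^2$.

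**Lemma 3** *If $n(s)=n$, $0\leqslant j\leqslant n$, $l=l(t)$ and $k\in\{0,1\}$, then*

$$|\Delta^k\pi_s(t-j)|\lesssim l^{-3(k+1)/2}D(l,n)^{-4}.$$

*Proof:* Let $\tau=\lfloor\mathbb E\sigma(s)\rfloor$. The characteristic function of $\sigma(s)-\tau$ is $\varphi=e^\psi$, where

$$\psi(\omega)=\int_0^s(e^{i\omega n(s')}-1)\,ds'-i\omega\tau.$$

For $|\omega|\leqslant\pi$ and some $c>0$,

$$-\operatorname{Re}\psi(\omega)\geqslant\kappa\sum_{n_0\leqslant m<n}(1-\cos m\omega)\geqslant c\min(n^3\omega^2,n)-O(1).$$

Indeed, for $|\omega|\leqslant2\pi/n$ use the terms with $m\leqslant n/2$. Otherwise use $|\sum_{0\leqslant m<n}\cos m\omega|\leqslant\pi/|\omega|\leqslant n/2$.

Also $|\psi'|\lesssim1+n^3|\omega|$, and $|\psi^{(m)}|\lesssim n^{m+1}\leqslant n^{3m/2}$ for $m\geqslant2$. Therefore, for $0\leqslant m\leqslant20$,

$$|\varphi^{(m)}(\omega)|\lesssim n^{3m/2}(1+n^{3/2}|\omega|)^me^{-c\min(n^3\omega^2,n)}.$$

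It follows that the $m$th derivative of the periodic function $(1-e^{i\omega})^k\varphi(\omega)$ has norm $\lesssim n^{3(m-k-1)/2}$ in $L^1(-\pi,\pi)$. Apply Fourier inversion, integrating by parts $0$ and $20$ times. Since $|\tau+j-\tau_n|\lesssim n$, we obtain

$$|\Delta^k\pi_s(t-j)|\lesssim n^{-3(k+1)/2}D_*^{-20},\qquad D_*=1+|t-\tau_n|/n^{3/2}.$$

As $m_k\geqslant\kappa$, we have $D_*\gtrsim1+|n-l|\max(n,l)/n^{3/2}$. Considering $n\leqslant2l$ and $n>2l$ separately gives $D(l,n)\lesssim D_*^2$. Finally, replacing $n^{-3(k+1)/2}$ by $l^{-3(k+1)/2}$ costs a factor $\lesssim D(l,n)^6$. □

Define

$$G_l=l^{-1/2}\sum_nD(l,n)^{-2}\big(r_n+\rho_n/\sqrt n\big),\qquad g_t=G_{l(t)}.$$

The matrix $l^{-1/2}D(l,n)^{-2}$ has bounded row and column sums, and its $l$th row has $\ell^2$ norm $\lesssim l^{-1/4}$. Each $l$ equals $l(t)$ for at most $3l+1$ values of $t$. Schur's test and Lemmas 1 and 2 therefore give

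$$\sum_lG_l^2\lesssim1,\qquad\sum_tg_t^2/\sqrt t\lesssim1,\qquad g_t\lesssim t^{-1/8}.\tag{8}$$

**Lemma 4** *The following hold for $t\geqslant1$.*

*(i) $\mathbb E\|X_t-x_{l(t)}\|\lesssim t^{1/4}g_t$ and $\|\Delta u_t\|\lesssim g_t/\sqrt t$.*

*(ii) There are vectors $Z_t$ and numbers $Q_t$ with*

$$\mathbb E(X_t-TX_{t-1})=\Delta Z_t,\qquad\mathbb E(\|X_t\|^2-\|TX_{t-1}\|^2)=\Delta Q_t.$$

*They satisfy $\|Z_t\|\lesssim g_t$, $\|\Delta Z_t\|\lesssim g_t/\sqrt t$, and $Q_{t'}-Q_t\lesssim g_t+g_{t'}$ for $t'\geqslant t$.*

*(iii) $\mathbb P(t\text{ is a joint})\lesssim t^{-1/2}$. If $n$ denotes the level of the arc starting at $t$, or of the arc ending at $t$, then*

$$\mathbb E[(r_n+r_{n+1})\mathbf 1_{\{t\text{ is a joint}\}}]\lesssim t^{-5/8}.$$

*Proof:* Put $l=l(t)$. Sum the bounds of Lemma 3 over $j<n$ and integrate over $\{s:n(s)=n\}$. This shows that the distribution (7) has mass $\lesssim l^{-1/2}D(l,n)^{-3}$ on level $n$. Its difference from the distribution at time $t-1$ has total variation $\lesssim l^{-2}D(l,n)^{-3}$ on that level.

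(i) Let $r(l,n)$ be the sum of the $r_k$ with $k$ between $l$ and $n$. On level $n$ we have $\|X_t-x_l\|\leqslant\rho_n+r(l,n)$. Using $n\leqslant lD(l,n)$ and

$$\sum_{n:\,|n-l|\geqslant|k-l|}D(l,n)^{-3}\lesssim\sqrt l\,D(l,k)^{-2},$$

we get

$$l^{-1/2}\sum_nD(l,n)^{-3}(\rho_n+r(l,n))\lesssim\sqrt l\,G_l.\tag{9}$$

This proves the first bound. It also proves the second, because $\Delta u_t=\mathbb E(X_t-x_l)-\mathbb E(X_{t-1}-x_l)$.

(ii) Let $f,f^+$ be bounded step functions, scalar or vector valued, and let $\Phi$ be a primitive of $f^+-f$. The compound Poisson probabilities satisfy

$$\partial_s\pi_s(t)=\pi_s(t-n(s))-\pi_s(t).$$

Also $\pi_0(t)=0$, and $\pi_s(t)$ decays exponentially as $s\to\infty$. By (7) and integration by parts,

$$\begin{aligned}\Delta\,\mathbb E(f^+-\Phi)(S_t)&=\int[\pi_s(t)-\pi_s(t-n(s))](f^+-\Phi)\,ds\\&=\int[\pi_s(t)f-\pi_s(t-n(s))f^+]\,ds.\end{aligned}\tag{10}$$

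Take $f=w$, $f^+=w^+$, $\Phi(0)=x_{n_0}$, and put $Z_t=\mathbb E(f^+-\Phi)(S_t)$. By the Mecke formula, the last integral is $\mathbb E(X_t-TX_{t-1})$. By (5), $\|f^+-\Phi\|\lesssim r_n$ on level $n$. The bounds on $Z_t$ and $\Delta Z_t$ follow from the first paragraph.

Next take $f=\|w\|^2$, $f^+=\|w^+\|^2$, $\Phi(0)=\|x_{n_0}\|^2$, and put $Q_t=\mathbb E(f^+-\Phi)(S_t)$. Then (10) gives the identity for $\Delta Q_t$. By (5),

$$f^+-\Phi=-\sum_{k<n}V_k+O(r_n)\quad\text{on level }n.$$

Since $V_k\geqslant0$ and $S_{t'}\geqslant S_t$, the bound on $Q_{t'}-Q_t$ follows.

(iii) By Lemma 3 with $j=0$ or $j=n$, an arc of level $n$ starts or ends at $t$ with probability $\lesssim l^{-3/2}D(l,n)^{-4}$. The sum over $n$ is $\lesssim l^{-1}$. With the weights $r_n+r_{n+1}$ it is $\lesssim l^{-5/4}$, by the Cauchy–Schwarz inequality. □

**Lemma 5** *Construct $X_t$ and $\tilde X_t$ from independent Poisson processes, and put $F(t)=\mathbb E\|X_t-\tilde X_t\|^2$. There is a function $\epsilon(t)\to0$, independent of $N$, such that*

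$$F(t_1)\leqslant F(t_0)+\epsilon(t_0)\quad\text{whenever }t_1\geqslant2t_0.$$

*Proof:* Write $\Delta F(t)=A_t+B_t$, where

$$\begin{aligned}A_t&=\mathbb E\big(\|X_t-\tilde X_t\|^2-\|TX_{t-1}-T\tilde X_{t-1}\|^2\big),\\B_t&=\mathbb E\big(\|TX_{t-1}-T\tilde X_{t-1}\|^2-\|X_{t-1}-\tilde X_{t-1}\|^2\big).\end{aligned}$$

By independence and Lemma 4(ii),

$$A_t=\Delta Q_t+\Delta\tilde Q_t-2\langle\Delta Z_t,\tilde u_t\rangle-2\langle u_t,\Delta\tilde Z_t\rangle+2\langle\Delta Z_t,\Delta\tilde Z_t\rangle.$$

Use $\langle\Delta Z_t,\tilde u_t\rangle=\Delta\langle Z_t,\tilde u_t\rangle-\langle Z_{t-1},\Delta\tilde u_t\rangle$ and the symmetric identity. Lemma 4 and (8) give

$$\sum_{t_0<t\leqslant t_1}A_t\lesssim t_0^{-1/8}+\sum_{t>t_0}\frac{g_t\tilde g_t}{\sqrt t}\lesssim t_0^{-1/8}+\Big(\sum_{t>t_0}\frac{g_t^2}{\sqrt t}\Big)^{1/2}.$$

The right side tends to zero and does not depend on $N$.

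To estimate $\sum B_t$, cut $[t_0,t_1]$ at the joints of both paths. Before expectations are taken, the terms belonging to a piece $[t,t+j]$ telescope to

$$\|T^jX_t-T^j\tilde X_t\|^2-\|X_t-\tilde X_t\|^2.\tag{11}$$

By (3), this is at most $\eta_j$. There are three kinds of pieces.

*The first and last pieces.* Put $J=t_0^{1/20}$. By Lemma 4(iii), each is shorter than $J$ with probability $\lesssim Jt_0^{-1/2}$. Their expected contribution is $\lesssim Jt_0^{-1/2}+\Lambda(J)$.

*Whole arcs of one path.* By the Mecke formula and Markov's inequality, the arcs of either path contribute at most

$$\int\mathbb P(\sigma(s)\geqslant t_0)\,\eta_{n(s)}\,ds\lesssim\sum_n\eta_n\min(1,n^2/t_0).$$

*Pieces from a joint of one path to a joint of the other.* By independence, a given $[t,t+j]$ is such a piece with probability $\lesssim1/t$. Those with $j\geqslant t^{1/20}$ therefore contribute $\lesssim\sum_{t\geqslant t_0}\Lambda(t^{1/20})/t$.

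For $j<t^{1/20}$, let $n$ and $m$ be the levels of the two arcs containing the piece. By (6), $\|Tw-w\|\lesssim r_n+r_{n+1}$ for each stage $w$ of level $n$. Hence (11) is

$$\lesssim\|T^jX_t-X_t\|+\|T^j\tilde X_t-\tilde X_t\|\lesssim j(r_n+r_{n+1}+\tilde r_m+\tilde r_{m+1}).$$

One of these arcs starts at $t$ and the other ends at $t+j$. By Lemma 4(iii) and independence, the expected contribution is $\lesssim jt^{-9/8}$. Summing over $j$ and $t$ gives $\lesssim\sum_{t\geqslant t_0}t^{-41/40}$.

All these bounds are independent of $N$. They tend to zero by (4) and dominated convergence. □

**Theorem 1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $T:C\to C$ satisfy* (A)*, and let $P,\tilde P$ be admissible schemes. Let $\{x_n\}$ be an orbit of $P$ with weak limit $p$ and defect $d$. For every $\varepsilon>0$ there are arbitrarily large $N$ such that the orbit of $\tilde P$ starting from $x_N$ at index $N$ has weak limit $\tilde p$ and defect $\tilde d$ with*

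$$\|p-\tilde p\|^2+(d-\tilde d)^2\leqslant\varepsilon^2.$$

*Consequently $\operatorname{def}(T,P)=\operatorname{def}(T,\tilde P)$. In particular, all orbits of an admissible three-step scheme converge in norm if and only if all orbits of the one-step scheme* (2) *do.*

*Proof:* For large $N$, put $t_0=\lceil\tau_N\rceil$. Since $\tau_N=\tilde\tau_N$, we have $l(t_0)=\tilde l(t_0)=N$.

By (3), applying the $k$th step of $\tilde P$ to both $x_k$ and $\tilde x_k$ increases their distance by at most $3\eta_k$. This step moves $x_k$ by $\lesssim r_k$, as does the $k$th step of $P$. Thus

$$\|\tilde x_n-x_n\|\lesssim r(N,n)+\Lambda(N).$$

By the Lipschitz condition, for all $n$, $i$ and $0\leqslant j\leqslant n$,

$$\|T^j\tilde w_{n,i}-x_N\|\lesssim\rho_n+r(N,n)+\Lambda(N).$$

At time $t_0$, each path is on level $n$ with probability $\lesssim N^{-1/2}D(N,n)^{-3}$. Since $B$ is bounded, (9) gives

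$$F(t_0)\lesssim\mathbb E\|X_{t_0}-x_N\|+\mathbb E\|\tilde X_{t_0}-x_N\|\lesssim\sqrt N\,G_N+\Lambda(N).$$

By (8), $\liminf_N\sqrt N\,G_N=0$. Lemma 5 therefore provides arbitrarily large $N$ for which $F(t)\leqslant\varepsilon^2$ for all $t\geqslant2t_0$. Fix such an $N$.

Again by (8), $t^{1/4}(g_t+\tilde g_t)\to0$ along some sequence $t\to\infty$. Along this sequence, Lemma 4(i) gives

$$\limsup\|x_{l(t)}-\tilde x_{\tilde l(t)}\|\leqslant\varepsilon.$$

On the other hand, weak convergence gives

$$\begin{aligned}\|x_{l(t)}-\tilde x_{\tilde l(t)}\|^2&=\|p-\tilde p\|^2+\|(x_{l(t)}-p)-(\tilde x_{\tilde l(t)}-\tilde p)\|^2+o(1)\\&\geqslant\|p-\tilde p\|^2+(d-\tilde d)^2+o(1).\end{aligned}$$

This proves the estimate, and hence $\operatorname{def}(T,\tilde P)\geqslant\operatorname{def}(T,P)$. Exchanging the schemes gives equality. □

We now compute the common defect in a family of examples. In $L^2(\mathbb R)$, let $e(\xi)$ be the function $s\mapsto\pi^{-1/4}\exp(-(s-2\xi)^2/2)$. Then

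$$\langle e(\xi),e(\xi')\rangle=\exp(-(\xi-\xi')^2).$$

The curve $e$ is $\sqrt2$-Lipschitzian, has bounded second derivative, and tends weakly to $0$ as $\xi\to\infty$.

**Lemma 6** (Ref. 14, Theorem 7.1) *Let $\{h_k\}\in\ell^2\setminus\ell^1$ be positive, with $h_1\leqslant1/8$ and $1/h_{k+1}-1/h_k\geqslant64h_k$. Put*

$$\xi_k=\sum_{j<k}h_j,\qquad\lambda_k=\exp\Big(-\sum_{j<k}h_j^2\Big),\qquad v_k=\lambda_ke(\xi_k),$$

*and let $C$ be the closed convex hull of $\{v_k\}$. There is a firmly nonexpansive $T:C\to C$ with $Tv_k=v_{k+1}$ whose only fixed point is $0$.*

For $1/2<q\leqslant1$, take $h_k=k^{-q}/16$. This is allowed, since $1/h_{k+1}-1/h_k\geqslant8(k+1)^{-1/2}\geqslant4k^{-q}$. Let $T=T_q$ be any mapping given by Lemma 6, and put $\lambda=\lim\lambda_k>0$. Being nonexpansive, $T_q$ satisfies (A).

**Lemma 7** *(i) For all $k,n\geqslant1$,*

$$\big\|\tfrac12(v_k+v_{k+n})-v_{k+\lfloor n/2\rfloor}\big\|\lesssim n^2h_k^2+n^{-2}.$$

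*The last term can be omitted when $n$ is even.*

*(ii) Let $q\leqslant3/4$ and $c>0$. There is $K$ with the following property. If $x\in C$, $k\geqslant K$, $\langle x,v_k\rangle\geqslant c$ and $r=\|T^nx-x\|\leqslant1/K$, then $nh_k\leqslant Kr$.*

*Proof:* (i) We have $\xi_{k+n}-\xi_k\leqslant nh_k$, $\lambda_k-\lambda_{k+n}\leqslant nh_k^2$, and $h_k-h_{k+n}\leqslant nh_k/k\leqslant16nh_k^2$. Thus

$$|\xi_k+\xi_{k+n}-2\xi_{k+\lfloor n/2\rfloor}|\leqslant16n^2h_k^2+h_k,$$

where the last term is needed only for odd $n$. Apply Taylor's formula to $e$ and use $h_k\leqslant n^2h_k^2+n^{-2}$.

(ii) For every $j$, nonexpansiveness gives $\|x-v_{j+n}\|\leqslant r+\|x-v_j\|$. Since $C$ lies in the unit ball,

$$\langle x,v_{k+in}\rangle\geqslant c-\tfrac12(\lambda_k^2-\lambda^2)-2ir\geqslant\tfrac34c-2ir$$

when $k$ is large. As $v_j\to0$ weakly, this forces $r>0$. Put $I=\lfloor c/(8r)\rfloor$.

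The function $f(\xi)=\langle x,e(\xi)\rangle$ is nonnegative and $\sqrt2$-Lipschitzian. By convexity and Fatou's lemma, $\int f\leqslant\sqrt\pi$. For $0\leqslant i\leqslant I$ we have $f(\xi_{k+in})\geqslant c/2$, so $f\geqslant c/4$ on $[\xi_{k+in},\xi_{k+in}+c/6]$. Therefore

$$I\min(c/6,\ nh_{k+In})\leqslant4\sqrt\pi/c.$$

For small $r$, this implies $Inh_{k+In}\leqslant4\sqrt\pi/c$. If $In\geqslant k$, the left side is at least $k^{1/4}/32$, which is impossible for large $k$. Hence $h_{k+In}\geqslant h_k/2$, and $nh_k\leqslant8\sqrt\pi/(cI)\leqslant Kr$ for a suitable $K$. □

**Theorem 2** *Let $1/2<q\leqslant1$. For every admissible scheme $P$,*

$$\operatorname{def}(T_q,P)=\begin{cases}0,&1/2<q\leqslant3/4,\\ \lambda,&3/4<q\leqslant1.\end{cases}$$

*For every $q\in(1/2,1]$, the iteration $x_{n+1}=\frac12(x_n+T_qx_n)$ without powers has an orbit that does not converge in norm.*

*Proof:* By Theorem 1, it suffices to compute the defect for (2). Its orbits tend weakly to $0$ and have nonincreasing norms. Given an orbit, an index $N$ and an integer $k_N\geqslant1$, put $k_{n+1}=k_n+\lfloor n/2\rfloor$. Nonexpansiveness and Lemma 7(i) give

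$$\|x_{n+1}-v_{k_{n+1}}\|\leqslant\|x_n-v_{k_n}\|+O(n^2h_{k_n}^2+n^{-2}).\tag{12}$$

Consider first any orbit with defect $d>0$. Since $x_N\in C$ and $v_k\to0$ weakly, some $k(N)$ satisfies

$$\langle x_N,v_{k(N)}\rangle\geqslant\|x_N\|^2\geqslant d^2.$$

As $x_N\to0$ weakly, $k(N)\to\infty$. It follows that $d\leqslant\lambda$.

Let $q>3/4$. Take $k_N=N^2$ and start from $x_N=v_{k_N}$. Then $k_n\gtrsim n^2$, and (12) gives

$$\sup_{n\geqslant N}\|x_n-v_{k_n}\|\lesssim N^{3-4q}+N^{-1}.$$

The defects of these orbits tend to $\lambda$ as $N\to\infty$.

Let $q\leqslant3/4$, and suppose that an orbit has defect $d>0$. Take $k_N=k(N)$. We claim that, if $N$ is large, $\langle x_n,v_{k_n}\rangle\geqslant d^2/2$ for all $n\geqslant N$. If this holds at all indices $N\leqslant j<n$, then Lemma 7(ii) gives $jh_{k_j}\lesssim r_j$ at those indices. By (12),

$$\|x_n-v_{k_n}\|\leqslant\|x_N-v_{k_N}\|+O\Big(\sum_{j\geqslant N}(r_j^2+j^{-2})\Big).$$

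The differences $\|x_N\|-\|x_n\|$ and $\lambda_{k_N}-\lambda_{k_n}$ tend to zero as $N\to\infty$, uniformly in $n$. Expanding the squares gives $\langle x_n,v_{k_n}\rangle\geqslant d^2-o(1)$, also uniformly in $n$. The claim follows by induction.

Consequently $\sum n^2h_{k_n}^2\lesssim\sum r_n^2<\infty$. But $k_n\leqslant k_N+n^2$ and $\sum n^{2-4q}=\infty$, a contradiction.

For the last assertion, put $\bar v_k=\frac12(v_k+v_{k+1})$. We have $\|v_k-v_{k+1}\|^2=\lambda_k^2(1-e^{-2h_k^2})$. The parallelogram law and nonexpansiveness give

$$\|T\bar v_k-\bar v_{k+1}\|^2\leqslant\tfrac14\big(\|v_k-v_{k+1}\|^2-\|v_{k+1}-v_{k+2}\|^2\big)\lesssim k^{-2q-1}.$$

Together with Lemma 7(i) for $n=2$, this shows that $v_1,\bar v_1,v_2,\bar v_2,\dots$ is an orbit of the nonexpansive mapping $x\mapsto\frac12(x+Tx)$ up to summable errors. For large $k$, the exact orbit from $v_k$ therefore stays bounded away from $0$. Since $0$ is the only fixed point, this orbit does not converge in norm. □

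**Remark 2** Complete continuity is used in the proof of [5, Theorem 3] but is absent from its statement. Theorem 2 shows that it cannot simply be dropped: starting at index $N$ amounts to setting the earlier parameters equal to zero, which does not affect the control conditions.

**Remark 3** Theorem 1 assumes more than [5] in two respects: the space is a Hilbert space, and the summability condition carries a factor $\log(n+1)$. We do not know whether either restriction can be removed.
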